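# A short proof of consistency for meta-analysis of reconstructed survival data

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the consistency theorem of Fu et al. (2022) for the meta-analysis of reconstructed survival data (MARS). The largest reconstructed study is absorbed into the prior, where its likelihood is an explicit log-gamma density. A single bounded test on the other reconstructed studies then completes the argument. The proof covers all three types of survival data, every true parameter value and the heavy-tailed MARS priors. It allows the number of studies and their sizes to grow at any relative rate. It needs no Laplace approximation, information matrix, covering argument or compact parameter space. We make explicit how much reconstructed data suffices, and show that some requirement of this kind is unavoidable.

## 1 Introduction

Clinical studies report time-to-event outcomes as Kaplan–Meier curves, hazard ratios (HRs) or survival rates. MARS (Fu et al. 2022) combines these three sources in one Bayesian multilevel model. Its main theoretical guarantee, Theorem 1 of that paper, is that the estimated log HRs and log baseline hazards are consistent as the number of studies $K$ and the average sample size $n$ increase.

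The general methods for proving such a result meet several obstacles here. First, the study effects cannot be integrated out in closed form. Likelihood theory for mixed models therefore relies on expansions, such as those of Jiang, Wand & Bhaskaran (2022) for $n/K\to0$. Gao, Mo & Lyu (2026) removed that rate restriction for maximum likelihood and restricted maximum likelihood. MARS, however, reports posterior summaries, which also depend on the likelihood far from the truth.

Second, the testing method of Schwartz (1965) avoids expansions but needs enough prior mass near the truth. The relevant neighborhood has width of order $n^{-1/2}$ in the within-study contrasts, so a direct application requires $\log n=o(K)$. The subset argument of Jiang (2013) for maximum likelihood has a similar logarithmic condition.

The contribution of this paper is to observe that *one study supplies the missing prior mass*. Its normalized likelihood has height of order $n^{1/2}$ in each coordinate, which cancels the width of the neighborhood. The same step controls the tails of the posterior mean.

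The other ingredients are classical. Updating on a training sample is familiar from Berger & Pericchi (1996). The closest precedent is Choi & Ramamoorthi (2008, Section 5), who do so before applying Schwartz's theorem in order to handle improper priors. Our test adapts Schwartz's test for weak neighborhoods, and our use of Jensen's inequality follows Ghosal, Ghosh & van der Vaart (2000).

Section 2 specifies the model. Section 3 states the theorem and examines its hypotheses, and Section 4 discusses its scope. The proofs are in the appendices.

## 2 Model for survival meta-analysis

Fix intervals $I_j=(t_{j-1},t_j]$ with $0=t_0<\dots<t_J$. A *cell* $c=(j,x)$ consists of an interval and an arm $x\in\{0,1\}$. In study $k$, the log hazard in this cell is $\eta_j+\alpha_k+x(\beta_j+\mu_k)$. We write the vector of the $2J$ log hazards as
$$
w_k=\gamma+Au_k,\qquad \gamma_c=\eta_j+x\beta_j,\qquad u_k=(\alpha_k,\mu_k),\qquad (Au_k)_c=\alpha_k+x\mu_k .
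$$
Thus $\gamma$ is a linear reparametrization of $(\boldsymbol\beta,\boldsymbol\eta)$. The studies are independent, and $u_k$ has the $\mathcal N(0,\operatorname{diag}(\sigma_\alpha^2,\sigma_\mu^2))$ density $\phi_\sigma$. The parameter is $\psi=(\gamma,\sigma)\in\mathbb R^{2J}\times(0,\infty)^2$.

If the study effects are given unknown means $\mu_0$ and $\mu_\alpha$, only $\boldsymbol\beta+\mu_0\mathbf 1$ and $\boldsymbol\eta+\mu_\alpha\mathbf 1$ are identifiable. In that case $\boldsymbol\beta$ and $\boldsymbol\eta$ denote these sums.

Throughout, $|\cdot|$ is the maximum norm. The letter $C$ denotes a constant that does not depend on the number or sizes of the studies.

### 2.1 Reconstructed survival data (type I)

Each of the $K_1$ studies in $\mathcal K_1$ provides right-censored survival times for $n_k$ patients, with noninformative arm assignment and censoring. As in MARS, the reconstructed times are treated as the observed ones. If cell $c$ has $d_{kc}$ events and total time at risk $R_{kc}$, the likelihood of $w_k=w$ is
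$$
L_k(w)=\exp\sum_c\big(d_{kc}w_c-R_{kc}e^{w_c}\big).
$$
Put $\hat w_{kc}=\log(d_{kc}/R_{kc})$, with $\hat w_{kc}=0$ if $d_{kc}=0$. We label a type I study with the largest sample size as study 1.

### 2.2 Supplemental survival data (types II and III)

Given $w_k$, each remaining study provides finitely many independent reports with laws $\mathcal N(m(w_k),\mathrm{se}^2)$, where the standard errors are treated as known. For $0<t\le t_J$, let $\ell_j(t)$ be the length of $I_j\cap(0,t]$. A log HR from a study of duration $t$ (type II) has mean
$$
m(w)=t^{-1}\sum_j\ell_j(t)\,\big(w_{(j,1)}-w_{(j,0)}\big).
$$
A logit survival rate for arm $x$ at time $t$ (type III) has mean
$$
m(w)=\operatorname{logit}e^{-H(w)},\qquad H(w)=\sum_j\ell_j(t)\,e^{w_{(j,x)}} .
$$
Let $N_k$ be the sum of $\mathrm{se}^{-2}$ over the reports of such a study. For type I studies let $N_k=n_k$, and put $N=\sum_{k=1}^K N_k$.

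### 2.3 Prior specification

We use the MARS priors. The vector $\boldsymbol\beta$ is normal with mean $\zeta\mathbf 1$ and AR(1) covariance. Here $\zeta$ is normal (it includes $\mu_0$ when that is present), the precision is $\mathrm{Gamma}(0.01,0.01)$, and the correlation is uniform on $(-0.99,0.99)$. The vector $\boldsymbol\eta$ has an independent prior of the same form. Independently, $\sigma$ may have any continuous positive probability density $\pi_\sigma$, such as the one induced by gamma priors on $\sigma_\alpha^{-2}$ and $\sigma_\mu^{-2}$.

We need only the following facts about the prior density $\pi$ of $\gamma$:
$$
\pi\text{ is continuous and positive,}\qquad \sup_\gamma\,(1+|\gamma|)\,\pi(\gamma)<\infty. \tag{1}
$$
To check them, note that given the correlation, $y=\boldsymbol\beta-\zeta\mathbf 1$ has a multivariate $t$ density. This density is at most $C(1+|y|)^{-J}$, uniformly in the correlation. We have $1+|\boldsymbol\beta|\le(1+|\zeta|)(1+|y|)$ and $E|\zeta|<\infty$. Averaging over $\zeta$ and the correlation therefore gives (1) for $\boldsymbol\beta$, with continuity by dominated convergence. The same holds for $\boldsymbol\eta$, and hence for $\gamma$.

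## 3 Asymptotic properties

### 3.1 Consistency

Let the data follow the model at an arbitrary $\psi^0=(\gamma^0,\sigma^0)$, and write $P_0$ and $E_0$ for their law and expectation. Limits are taken along any sequence of meta-analyses with $K\to\infty$.

**Theorem 1.** *Suppose that*

- **(C1)** *$\min_{k\in\mathcal K_1}n_k\to\infty$, and $n_k/d_{kc}$ is bounded in $P_0$-probability, uniformly in $k\in\mathcal K_1$ and $c$;*
- **(C2)** *$\log(KN/n_1)=o(K_1)$.*

*Then*
$$
E\big(|\gamma-\gamma^0|\;\big|\;\text{data}\big)\to0\quad\text{in }P_0\text{-probability}.
$$
*In particular, the posterior means and the posterior medians of $(\boldsymbol\beta,\boldsymbol\eta)$ converge in probability to the true values.*

By continuity, the fitted survival probabilities and restricted mean survival times are also consistent.

### 3.2 The role of the conditions

Condition (C1) expresses the hypothesis of Fu et al. that the reconstructed studies grow with a fixed share of patients in each interval. Exact ratios are not needed. The uniformity means only that
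$$
\lim_{\delta\downarrow0}\ \limsup_{K\to\infty}\ \max_{k\in\mathcal K_1,\,c}P_0(d_{kc}<\delta n_k)=0 .
$$
It holds, for example, if each arm contains a fixed positive fraction of the $n_k$ patients whose censoring times exceed some fixed $t>t_{J-1}$. Indeed, for $u_k$ in a bounded set, these patients independently have an event in any given interval with probability bounded below, and Chebyshev's inequality applies.

Condition (C2) quantifies the proviso of Fu et al. that there be enough reconstructed data. If all studies are of type I, it is automatic, because $N\le Kn_1$. In general, suppose that standard errors have the usual order, so that $N_k\le Cn_k$, and that $n=O(n_1)$. Then $N=O(Kn_1)$, and (C2) reduces to
$$
\log K=o(K_1).
$$
The proportion of reconstructed studies may therefore tend to zero, and no relation between $n$ and $K$ is imposed. Some balance between the data types is necessary.

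**Proposition 1.** *Theorem 1 is false if (C2) is replaced by $K_1\to\infty$, even when all studies have the same size. The posterior can then concentrate at a wrong value of $\gamma$.*

The proposition is not used in the proof of Theorem 1.

## 4 Discussion

In the proof, one reconstructed study supplies prior mass and the others supply a test. The supplemental studies enter only through a Kullback–Leibler bound. That bound also holds for reconstructed studies whose follow-up is too short for (C1), so these can be counted as supplemental.

Fu et al. defer their regularity conditions (a)–(f) and their proof to material that was not available to us. We therefore cannot compare either with ours line by line. Theorem 1 obtains their conclusion from the model, (C1) and (C2) alone. Condition (C2) does not appear in their printed statement, but Proposition 1 shows that posterior consistency requires some restriction of this kind. We do not claim that the rate in (C2) is sharp. Their separate result on relative efficiency is not considered here.

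## Appendix A: Proof of Theorem 1

Let $g(s)=e^s-1-s$, so that $s^2/3\le g(s)\le s^2$ for $|s|\le1$. Let $Q_{k,w}$ be the law of study $k$ given $w_k=w$, and let $\mathrm{KL}$ denote Kullback–Leibler divergence.

**Lemma 1.** *(i) For $k\in\mathcal K_1$, any $w$ and $c$, and any $r,s>0$,*
$$
Q_{k,w}\big(d_{kc}\ge r,\ |\hat w_{kc}-w_c|\ge s\big)\le 2e^{-r g(-s)}.
$$
*(ii) For every study and every $|h|\le1$,*
$$
E_0\,\mathrm{KL}(Q_{k,w_k}\,\|\,Q_{k,w_k+h})\le CN_k|h|^2 .
$$

*Proof.* (i) The likelihood ratio for replacing $w_c$ by $w_c\pm s$ has mean one. When $d_{kc}>0$, its logarithm is
$$
d_{kc}\{\pm s-(e^{\pm s}-1)e^{w_c-\hat w_{kc}}\}.
$$
If $\pm(\hat w_{kc}-w_c)\ge s$, this is at least $d_{kc}\,g(\mp s)\ge d_{kc}\,g(-s)$. Apply Markov's inequality for each sign.

(ii) For type I, the identity $E\,d_{kc}=e^{w_c}E\,R_{kc}$ under $Q_{k,w}$ shows that the divergence is $\sum_c g(h_c)E\,d_{kc}\le n_k|h|^2$.

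A normal report contributes $\{m(w+h)-m(w)\}^2/(2\,\mathrm{se}^2)$. For type II, $m$ changes by at most $2|h|$. For type III, $\log H$ changes by at most $|h|$, and $|dm/d\log H|=H/(1-e^{-H})\le1+H$. So $m$ changes by at most $(1+eH(w))|h|$. Finally, $E_0H(w_k)^2\le t_J^2E_0e^{2|w_k|}\le C$. ∎

We write $X\gtrsim a$ to mean $a/X=O_{P_0}(1)$. We work on the event that every $d_{1c}\ge1$. This event depends only on study 1, and its probability tends to one by (C1).

**Step 1: Absorb study 1 into the prior.** Normalized to integrate to one over $\mathbb R^{2J}$, the likelihood $L_1$ is the log-gamma density
$$
q(w)=\prod_c\frac{d_{1c}^{\,d_{1c}}e^{-d_{1c}}}{\Gamma(d_{1c})}\exp\{-d_{1c}\,g(w_c-\hat w_{1c})\}. \tag{2}
$$
By Stirling's bound, each of the $2J$ fractions is at least $\sqrt{d_{1c}}/e\gtrsim\sqrt{n_1}$. By Lemma 1(i) and (C1), $\hat w_1-w_1=O_{P_0}(n_1^{-1/2})$. Since $d_{1c}\le n_1\le N$, it follows that
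$$
\inf_{|h|\le N^{-1/2}}q(w_1+h)\gtrsim n_1^{J}. \tag{3}
$$

Let $\Lambda_\psi$ be the marginal likelihood ratio of $\psi$ to $\psi^0$ for studies $2,\dots,K$. The posterior is proportional to $\Lambda_\psi\,\nu(d\psi)$, where
$$
\nu(d\psi)=\pi(\gamma)\,\pi_\sigma(\sigma)\Big\{\int q(\gamma+Au)\,\phi_\sigma(u)\,du\Big\}\,d\gamma\,d\sigma .
$$
The measure $\nu$ depends only on study 1, so it is independent of $\Lambda$. Integrating first over $\gamma$, and using $\int q=1$ and (1), we get
$$
\int(1+|\gamma-\gamma^0|)\,d\nu\le C. \tag{4}
$$

Now let
$$
B=\big\{(\gamma^0+Av+h,\ \sigma):\ |v|\le K^{-1/2},\ |\sigma-\sigma^0|\le K^{-1/2},\ |h|\le N^{-1/2}\big\}.
$$
In the integral for $\nu(B)$, substitute $(\gamma,u)=(\gamma^0+Av+h,\ u_1-v)$, where $u_1$ is the true effect of study 1. This substitution preserves volume and turns $q(\gamma+Au)$ into $q(w_1+h)$.

The box of triples $(v,\sigma,h)$ defining $B$ has volume at least $K^{-2}N^{-J}$. On it, $\pi(\gamma)\pi_\sigma(\sigma)\phi_\sigma(u_1-v)\gtrsim1$ uniformly. Hence (3) gives
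$$
\nu(B)\gtrsim K^{-2}(n_1/N)^J. \tag{5}
$$

**Step 2: Bound the normalizing constant.** Under $\psi\in B$, we may write $w_k=\gamma^0+Au+h$, where $u$ has density $\phi_\sigma(\cdot-v)$. Divergence can only increase when $u$ is observed together with the data. By the chain rule and Lemma 1(ii), the divergence from $\psi^0$ to $\psi$ in study $k$ is therefore at most
$$
\mathrm{KL}\big(\phi_{\sigma^0}\,\|\,\phi_\sigma(\cdot-v)\big)+CN_k|h|^2\le C\big(|v|^2+|\sigma-\sigma^0|^2+N_k|h|^2\big). \tag{6}
$$
Summing over $k$ gives $-E_0\log\Lambda_\psi\le C$. Since $E_0(\log\Lambda_\psi)^+\le E_0\Lambda_\psi=1$, we have $E_0|\log\Lambda_\psi|\le C$ on $B$.

Let $\nu_B$ be $\nu$ restricted to $B$ and normalized. By independence and Fubini's theorem, $\int\log\Lambda_\psi\,d\nu_B=O_{P_0}(1)$. Jensen's inequality and (5) yield
$$
\int\Lambda_\psi\,d\nu\ \ge\ \nu(B)\exp\int\log\Lambda_\psi\,d\nu_B\ \gtrsim\ K^{-2}(n_1/N)^J. \tag{7}
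$$

**Step 3: Test with the other type I studies.** Let $\Phi$ be the standard normal distribution function, and put
$$
F(w)=\big(\Phi(w_c),\Phi(w_c+1)\big)_c\in[0,1]^{4J},\qquad f(\psi)=E_\psi F(w_k).
$$
Since $w_{kc}$ is normal, the entries of $f(\psi)$ are $\Phi(z_{c0})$ and $\Phi(z_{c1})$, where $z_{ci}=(\gamma_c+i)/\sqrt{1+\operatorname{Var}_\psi w_{kc}}$. Thus $\gamma_c=z_{c0}/(z_{c1}-z_{c0})$ is a function of $f(\psi)$ that is continuous at $f(\psi^0)$. Given $\varepsilon>0$, there is therefore a $\kappa>0$ such that
$$
|f(\psi)-f(\psi^0)|\ge3\kappa\quad\text{on}\quad U=\{\psi:|\gamma-\gamma^0|>\varepsilon\}.
$$

Let $b_k$ be the indicator that $\min_c d_{kc}<\sqrt{n_k}$. Since $F$ is 1-Lipschitz, Lemma 1(i) gives
$$
E_\psi|F(\hat w_k)-F(w_k)|\le E_\psi b_k+\inf_{s>0}\big\{s+4Je^{-\sqrt{n_k}\,g(-s)}\big\}=E_\psi b_k+o(1), \tag{8}
$$
uniformly in $\psi$ and $k\in\mathcal K_1$. With sums over the $M=K_1-1$ studies in $\mathcal K_1\setminus\{1\}$, define
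$$
D=\Big|\frac1M\sum_kF(\hat w_k)-f(\psi^0)\Big|+\frac1M\sum_kb_k .
$$
By (C2), $M\to\infty$, and by (C1), $\max_kE_0b_k\to0$. So (8) and the law of large numbers for the $F(w_k)$ give $E_0D\to0$. Also by (8), for all large $K$ and all $\psi\in U$,
$$
E_\psi D\ge|f(\psi)-f(\psi^0)|-o(1)\ge2\kappa .
$$

We now use the inequality of McDiarmid (1989). If a function of $M$ independent variables changes by at most $a$ when one variable is changed, it falls at least $\kappa$ below its mean with probability at most $e^{-2\kappa^2/(Ma^2)}$. For $D$ we may take $a=2/M$. Hence
$$
P_0(D\le\kappa)\to1,\qquad \sup_{\psi\in U}P_\psi(D\le\kappa)\le e^{-\kappa^2M/2}. \tag{9}
$$

**Step 4: Conclude.** The statistic $D$ does not involve study 1, so (4) and (9) give
$$
E_0\Big[\mathbf 1_{\{D\le\kappa\}}\int_U|\gamma-\gamma^0|\,\Lambda_\psi\,d\nu\ \Big|\ \text{study 1}\Big]
=\int_U|\gamma-\gamma^0|\,P_\psi(D\le\kappa)\,d\nu\le Ce^{-\kappa^2M/2}.
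$$
Markov's inequality, the first part of (9), and (7) now show that
$$
E\big(|\gamma-\gamma^0|\;\big|\;\text{data}\big)\le\varepsilon+O_{P_0}\big(K^2(N/n_1)^Je^{-\kappa^2M/2}\big).
$$
The last term tends to zero by (C2), and $\varepsilon$ is arbitrary.

For each coordinate of $(\boldsymbol\beta,\boldsymbol\eta)$, the error of the posterior mean is at most the posterior expected absolute error. The error of a posterior median is at most twice that quantity. Both therefore tend to zero in probability. ∎

## Appendix B: Proof of Proposition 1

The example uses the attraction of posteriors to singular points, a phenomenon studied by Watanabe (2009).

Take $J=2$ and $t_j=j$. Write $(\gamma_{(1,x)},\gamma_{(2,x)})=(a_x+p_x,\ a_x-p_x)$, and let the true value of $p=(p_0,p_1)$ be $(1,1)$. Fix type I data from studies of common size $n$, with all $d_{1c}\ge1$. Constants in this appendix may depend on these data.

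Add $L$ pairs of studies of size $n$, with all standard errors equal to $n^{-1/2}$. Each pair consists of a type II study of duration 2 and a type III study reporting both arms at time 2. Put
$$
y_x=a_x+\log\cosh p_x,\qquad \Delta=\log\cosh p_1-\log\cosh p_0,\qquad \xi=(y_0,y_1,\Delta,\sigma).
$$
The type II mean is $y_1-y_0-\Delta+\mu_k$, and the type III reports have $\log H=\log2+y_x+\alpha_k+x\mu_k$. So the law of a pair depends only on $\xi$.

Weak convergence of this law to the true one forces $\xi\to\xi^0$. To see this, divide out the characteristic function of the normal errors and invert the map $\log H\mapsto m$. What remains are convergent normal laws, whose means and variances determine $\xi$.

Schwartz's (1965) theorem states that, for i.i.d. data, the posterior almost surely concentrates on every weak neighborhood of the true law, provided the prior gives positive mass to every Kullback–Leibler neighborhood of it. By (6), it applies to the pairs, with the type I posterior as prior. Hence, as $L\to\infty$, the posterior of $\xi$ concentrates at $\xi^0$, where $\Delta=0$.

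The pairs do not change the conditional posterior of $p$ given $\xi$. For $\Delta\ne0$, this lives on a level curve of $\Delta$, with arc-length density proportional to $G/\|\nabla\Delta\|_2$. Here $G$ is the type I posterior density of $(y_0,y_1,\sigma,p)$, which is continuous and positive. For $\sigma$ near $\sigma^0$ we have $G\le Ce^{-|p|}$. This follows from (1), (2), the bound $g(s)\ge|s|-1$, the identity $w_{(1,x)}-w_{(2,x)}=2p_x$, and the boundedness of the other $L_k$. Moreover,
$$
\|\nabla\Delta\|_2=(\tanh^2p_0+\tanh^2p_1)^{1/2}\asymp\min(|p|,1).
$$

Each level curve consists of four unbounded monotone arcs, whose distance $r$ from the origin tends to zero as $\Delta\to0$. As $\xi\to\xi^0$, the integral of $G/\|\nabla\Delta\|_2$ over the curve is at least a constant times $\log(1/r)$, so it diverges. The integral of $|p|\,G/\|\nabla\Delta\|_2$ stays bounded, because its integrand is at most $C(1+|p|)e^{-|p|}$. Hence the conditional mean of $|p|$ tends to zero. The posterior of $p$ therefore concentrates at $(0,0)$ instead of $(1,1)$.

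Finally, let the type I studies grow so that (C1) holds and $K_1\to\infty$, and choose $L$ large enough at each stage. ∎
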